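# SELECTIVE INFERENCE: WHEN PICKING ONE ELEMENT IS EASIER THAN LABELING THE SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vapnik conjectured that selecting one element whose label is nearly certain is easier than predicting all labels. We give the conjecture a minimax form and decide it for every class of finite VC dimension with at least three hypotheses. The learner knows the unlabeled set and receives $L$ random labels from a target in the class, possibly with bounded noise. It must then label one of $n$ random candidates, of its own choosing. A new parameter, the *web number*, sorts the classes into three types. In the first, the optimal error is $\Theta(L^{-n})$ for fixed $n$. In the second, for large $n\le L$, it is $n^{-\Theta(1)}/L$ without noise and $e^{-\Theta(\sqrt{\ln n})}/L$ with noise. In the third, for every fixed $n$, it is at least $(1/e-o(1))/L$ along a sequence of sample sizes, and the constant $1/e$ is sharp. For linear classifiers, selection yields an unbounded gain exactly in dimensions at most three.

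*Index Terms*— Selective Inference, Topranking, Minimax Risk, VC Dimension.

## 1. INTRODUCTION

A recommender rarely has to judge its whole catalogue. It is shown some candidates and has to commit to one. Pelckmans and Suykens [1] studied this task under the name of topranking. They point out that its counterpart with binary labels is Vapnik's *selective inference*, which was conjectured to be easier than both induction and transduction [2]. The conjecture is informal. This paper measures difficulty by the minimax risk and determines the hypothesis classes for which it holds.

The model is as follows. Let $\mathcal H$ be a class of functions $X\to\{-1,+1\}$. The learner knows a finite set $S$, and hence the distribution $P$ on $X$ of the description of a random element of $S$. Since $S$ may be arbitrarily large and elements may share a description, we allow any finitely supported $P$. A *target* is a function $h\in\mathcal H$ together with flip probabilities $\nu(x)\le\nu$, where $0\le\nu<1/2$ is known.

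The learner receives $L$ independent draws from $P$, labeled by $h$, with each label flipped independently with its flip probability. It also receives $n$ further independent draws without labels, the *candidates*. It names one candidate $\hat x$ and a label $\hat y$. The minimax risk over randomized learners is

$$R^\nu(L,n)=\sup_P\ \inf_{\text{learner}}\ \sup_{\text{target}}\ \Pr\big(\hat y\ne h(\hat x)\big).$$

For $n=1$ there is nothing to select, and this is the transductive problem of labeling $S$. A class of VC dimension $v$ has $R^0(L,1)\le v/(L+1)$ [3]. The question is how much a larger $n$ helps.

For classes of finite VC dimension, Theorem 1 answers this through one parameter $w\in\{0,1,\dots,\infty\}$. It implies a gap: the quantity $\limsup_L L\,R^0(L,n)$ either decays at least polynomially in $n$ or never falls below $1/e$. The same parameter governs the noisy problem. Theorem 2 shows that for halfspaces in $\mathbb R^d$ with $d\ge4$, the noiseless risk remains of order $d/L$ for every fixed $n$ and all large $L$.

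The problem and the proofs are related to several lines of work.

1. **Transductive Inference.** In the noiseless minimax sense, transduction is as hard as induction [4]. This makes $n=1$ the baseline for both.

2. **Ranking the Best Instances.** Risk bounds for finding the best fraction of a population are given in [5], and algorithms for transductive precision at the top in [6]. These works do not ask which classes allow selection to beat classification.

3. **Selective Classification.** The trade-off between risk and coverage is studied in [7]. The star number [8] decides whether a learner can be *certain* of most labels [9], and our first type follows from these results and the localization argument of [10]. The minimax risk when abstentions are charged is determined in [11]. Here $n-1$ candidates are discarded for free. The new content is the division of the classes of infinite star number into two types, and the rates for each.

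4. **Extremal Combinatorics and Geometry.** Lemma 2 uses the idea of Janzer and Sudakov [12] of sampling vertices in proportion to their degrees, to which we add importance weights. A related dichotomy between dense spots and $C_4$-free subgraphs appears in [13]. Finding close pairs of points by dual packing goes back to Chazelle and Welzl [14]. The embedding of rectangles into halfspaces of $\mathbb R^4$ was used by Pach and Tardos [15] for $\varepsilon$-nets, whose behavior changes at the same dimension.

One application is screening, where one of $n$ compounds is sent to the laboratory. Another is choosing one of $n$ generated answers with a learned verifier. In both, one wants to know whether more candidates can substitute for more labels.

Throughout, $v$ is the VC dimension of $\mathcal H$ and $v^*<2^{v+1}$ is that of its dual class [16]. Positive constants $c,C,n_0$ may change from line to line and depend only on $\mathcal H$ and $\nu$, unless stated otherwise. Once $P$ is fixed, $X$ is replaced by its support. Section 2 introduces the parameter and the algorithm, Section 3 proves the guarantees, and Section 4 treats halfspaces and lines.

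## 2. WEBS AND THE WITNESS MACHINE

Fix a reference labeling $f:X\to\{-1,+1\}$, not necessarily in $\mathcal H$, and let $D_h=\{x:h(x)\neq f(x)\}$. A learner that answers with the label of $f$ must find a candidate outside $D_h$. Without noise, a labeled point on which $f$ is right rules out all error sets containing it. Selection should therefore be hard if every element lies in many error sets that must be ruled out one by one.

**Definition 1 (Web Number)** *Let $k\ge1$ and $0<\eta<1$. A $(k,\eta)$-web consists of a labeling $f$, a finitely supported distribution $Q$, and $h_1,\dots,h_M\in\mathcal H$ such that, with $D_i=D_{h_i}$ and $\rho=k/M$:*

- *every point in the support of $Q$ lies in exactly $k$ of the sets $D_i$;*
- *$\rho\le\eta$, and $Q(D_i)\le(1+\eta)\rho$ for all $i$;*
- *$Q(D_i\cap D_j)\le\eta\rho$ for all $i\ne j$.*

*The web number $w$ is the supremum of the $k$ for which $(k,\eta)$-webs exist for every $\eta$. It is $0$ if there is no such $k$.*

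Here $\rho$ is the average mass of a set. The rows and columns of a large square grid form a web with $k=2$. A *star* consists of points $x_1,\dots,x_M$ and $h_0,\dots,h_M\in\mathcal H$ such that, on these points, $h_i$ differs from $h_0$ only at $x_i$. A star with $M\ge2$ is a $(1,1/M)$-web. The supremum of the sizes of stars is the star number $s$ [8].

In the absence of webs, an element can be checked by a few labeled *witnesses*. The following machine does this. Its inputs are $P$, $f$, a region $B\subseteq X$, a finitely supported prior $\mu$ on $\mathcal H$, integers $k\ge2$ and $t\ge1$, and positive numbers $a,\xi,\beta,\zeta$. Put

$$Y=\{x\in B:\ \mu(h:x\in D_h)\le a\},$$

and write $D=D_h\cap Y$, so that $\mu$ is a distribution on such sets. Two sets $D,G$ are *far* if $P(D\cap G)\le\beta a$, and *near* otherwise.

1. **Cells.** Partition each set $G$ into as few cells as possible, subject to the following condition. For any two points of a cell, the sets near to $G$ that contain exactly one of them have $\mu$-mass at most $\xi a$.

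2. **Anchors.** An element $x\notin Y$ is *dropped*. For $x\in Y$, let $\mathcal V$ be the family of sets containing $x$. While $\mu(\mathcal V)>\xi a$, draw the next anchor $G_i$ from $\mu$ conditioned on $\mathcal V$, and move the sets near to $G_i$ from $\mathcal V$ into a class $\mathcal N_i$. If a $k$-th anchor is drawn, stop and drop $x$. Otherwise let $K_1,\dots,K_r$, with $0\le r<k$, be the cells of $x$ in its anchors. Drop $x$ also if some $P(K_i)<\zeta a$.

3. **Witnesses.** Take $k$ blocks of $\ell$ fresh labeled points, shared by all elements. An element that was not dropped is *covered* if, for every $i\le r$, block $i$ has at least $t$ points in $K_i$. The first $t$ of these are the witnesses for $K_i$. A covered element is *accepted* if, in each of its cells, a strict majority of the witness labels agree with $f$.

Coverage and the choice of witnesses do not depend on the labels. The prior will be removed by the minimax theorem.

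## 3. PROBABILISTIC GUARANTEES

**Theorem 1 (Trichotomy)** *Let $\mathcal H$ have finite VC dimension and at least three members, and let $0\le\nu<1/2$.*

*(i) One has $w=0$ if and only if $s<\infty$. In this case $R^\nu(L,n)=\Theta(L^{-n})$ for every fixed $n$.*

*(ii) If $1\le w<\infty$, put $\gamma=1/(45(w+1)^3v^*)$. For all $n_0\le n\le L$,*

$$\frac{c}{nL}\le R^0(L,n)\le\frac{C}{n^{\gamma}L},\qquad\quad \frac{e^{-C\sqrt{\ln n}}}{L}\le R^\nu(L,n)\le\frac{e^{-c\sqrt{\ln n}}}{L}\quad\text{if }\nu>0.$$

*Moreover, $\limsup_L L\,R^0(L,n)\ge n^{-1/w}/(4w)$ for every $n$.*

*(iii) If $w=\infty$, then $\limsup_L L\,R^\nu(L,n)\ge1/e$ for every $n$.*

Besides elementary tail bounds, we use four known facts.

- *Packing* [17]. In a binary class of VC dimension $V$, a set of functions that pairwise disagree with probability more than $\delta$ has at most $e(V+1)(2e/\delta)^V$ members.
- *VC inequality* [18]. On $N$ independent examples, all empirical error rates in $\mathcal H$ are within $\delta$ of their means, except with probability $8(N+1)^ve^{-N\delta^2/32}$.
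- *Poisson processes* [19]. Let $T$ be Poisson with intensity $\lambda$ on a finite set. By the Mecke formula, an expected sum over tuples of distinct members of $T$ equals the $\lambda$-weighted sum, over all tuples, of the expectation with that tuple added to $T$. The Poincaré inequality states that $\operatorname{Var}F\le\sum_G\lambda(G)\,\mathbb E(\Delta_GF)^2$, where $\Delta_GF$ is the effect on $F$ of adding $G$.
- *Negative association* [20]. Increasing events of different counts of a multinomial vector are nonpositively correlated.

We first show that webs obstruct selection.

**Lemma 1 (Webs Are Hard)** *Take a $(k,\eta)$-web, and let $L\rho\le\tau<1$, $\eta\le(1-\tau)/2$ and $z\le k$. Draw $L$ points from $Q$. Let $Z(x)$ count the sets $D_i$ that contain $x$ and none of these points. For every $x$ in the support of $Q$,*

$$\Pr(Z(x)<z)\le\omega:=\Pr\big(\mathrm{Bin}(k,e^{-\tau})<z\big)+6k^2\eta. \tag{1}$$

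*Moreover, $R^0(L,n)\ge(1-n\omega)z/M$.*

*Proof:* Consider the $k$ sets containing $x$. Some sample point falls in two of them with probability at most $L\binom k2\eta\rho\le k^2\eta/2$. Removing the overlaps leaves $k$ disjoint sets of mass at most $(1+\eta)\rho$ each. By Poisson approximation, their counts are within total variation $L(2k\rho)^2\le4k^2\eta$ of independent Poisson variables. Each of those vanishes with probability at least $e^{-\tau}-\eta$. This gives (1).

Now let $P=Q$ and draw the target uniformly from $h_1,\dots,h_M$. At least $M-kL\ge(1-\tau)M\ge2k$ sets miss the sample, and all their hypotheses label the sample as $f$ does. Let $(\hat x,\hat y)$ be the answer to these labels. If $\hat y=f(\hat x)$, it is wrong for $Z(\hat x)$ of these hypotheses. Otherwise it is wrong for at least $k$ of them. A union bound over the candidates finishes the proof. □

For the converse, we must extract a web from a much weaker structure. The next lemma does so with a loss that is only polynomial in the density $\theta$. This is the source of the gap in Theorem 1.

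**Lemma 2 (Extracting a Web)** *For $k\ge2$ and $0<\eta<1$ there is $c_0=c_0(k,\eta)>0$ with the following property. In the setting of Section 2, suppose that $P(D)\le a$ for all $D$ in the support of $\mu$. Call a $k$-tuple of sets spread at $x$ if they all contain $x$ and are pairwise far. Suppose that, for some $\theta\in(0,1]$,*

$$I:=a^{-k}\sum_xP(x)\,\mu^k(\text{tuples spread at }x)\ge\theta,\qquad\beta\le c_0\theta^{2k},\qquad a\le c_0\theta.$$

*Then $\mathcal H$ has a $(k,\eta)$-web.*

*Proof:* Constants in this proof depend only on $k$ and $\eta$. Put $q=\eta/8$. By the definition of $Y$, every set $D$ satisfies

$$\sum_G\mu(G)P(D\cap G)=\sum_{x\in D}P(x)\,\mu(G\ni x)\le a^2. \tag{2}$$

*Pruning.* For a family $\mathcal G$ and $D\in\mathcal G$, define

$$\delta(D)=a^{-k}\sum_xP(x)\,\mu^{k-1}\big\{(G_2,\dots,G_k)\in\mathcal G^{k-1}:(D,G_2,\dots,G_k)\text{ is spread at }x\big\}.$$

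Then $\delta(D)\le1$. Start with the support of $\mu$, for which $\sum_D\mu(D)\delta(D)=I$. Removing $D$ from $\mathcal G$ lowers this sum by at most $k\mu(D)\delta(D)$. Successively remove sets with $\delta(D)<\theta/(2k)$. We end with a family on which $\delta\ge\theta/(2k)$ and $\sum_D\mu(D)\delta(D)\ge\theta/2$.

*Sampling and reweighting.* Let $T$ be a Poisson process on this family with intensity $\lambda(D)=q\,\delta(D)\mu(D)/a$. Its size $M$ has mean $\bar M\ge q\theta/(2a)$. The number $N_x$ of its members containing $x$ is Poisson with mean at most $q$.

If $\mathbf g=(G_1,\dots,G_k)$ is a tuple of distinct members that is spread at $x$, give the pair $(x,\mathbf g)$ the weight

$$W(x,\mathbf g)=\frac{P(x)}{a\,q^{k-1}\prod_i\delta(G_i)}\le C\theta^{-k}\frac{P(x)}a. \tag{3}$$

Let $F(D)$ be the total weight of the pairs with $G_1=D$. When $D$ is added to $T$ as an extra member, the Mecke formula gives $\mathbb EF(D)=\delta(D)/\delta(D)=1$.

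Adding a further member $G$ changes $F(D)$ only if $G$ is far from $D$. The change is then at most $C\theta^{-k}a^{-1}\sum_{x\in D\cap G}P(x)(1+N_x)^{k-2}$, whose $L^2$ norm is at most $C\theta^{-k}P(D\cap G)/a$. By the Poincaré inequality and (2),

$$\operatorname{Var}F(D)\le C\theta^{-2k}\beta\,a^{-2}\sum_G\mu(G)P(D\cap G)\le C\theta^{-2k}\beta\le\frac{q^3}{2k},$$

provided $c_0$ is small.

*Cleaning.* The expected total weight is $\bar M$. First discard $(x,\mathbf g)$ if $x$ lies in a member of $T$ outside $\mathbf g$. By the Mecke formula, this costs at most $q\bar M$ in expectation.

Also discard $(x,\mathbf g)$ if $F(G_i)>1+q$ for some $i$, where $F$ is computed before any discarding. The weights are symmetric in $\mathbf g$, and $F\le2(F-1)^2/q^2$ whenever $F>1+q$. The expected cost is therefore at most $k\bar M\cdot(2/q^2)\cdot q^3/(2k)=q\bar M$.

The remaining weight $U$ thus has mean at least $(1-2q)\bar M$. Fix an outcome with $U\ge(1-3q)M+q\bar M$. Since also $U\le(1+q)M$, this outcome has $M\ge\bar M/4$.

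*The web.* Let $Q(x)$ be the remaining weight at $x$, divided by $U$. Every point of its support lies in $Y$ and in exactly $k$ members of $T$. For small $c_0$ we have $\rho=k/M\le8ka/(q\theta)\le\eta$. Every member satisfies

$$Q(D)\le\frac{k(1+q)}U\le\frac{1+q}{1-3q}\,\rho\le(1+\eta)\rho.$$

Two members that share a point of the support are far. Hence (3) gives $Q(D\cap G)\le C\theta^{-k}\beta/M\le\eta\rho$ for small $c_0$. □

Through the end of Proposition 1, assume $1\le w<\infty$. Put $k=w+1$ and fix $\eta$ such that no $(k,\eta)$-web exists. Let $A=9k^2v^*$ and $\kappa=(1-2\nu)/4$. The parameter $\varepsilon>0$ is always below a sufficiently small constant, and $a\le\varepsilon^A$. Run the machine with

$$\xi=\varepsilon^3,\qquad\zeta=\varepsilon^A,\qquad\beta=c_0(\varepsilon\xi^k)^{2k},\qquad t=\begin{cases}1&\nu=0,\\ \lceil2\kappa^{-2}\ln(1/\varepsilon)\rceil&\nu>0.\end{cases}$$

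Call a target *admissible* if $P(D_h\cap B)\le\varepsilon a$.

**Lemma 3 (The Witness Machine)** *Draw the target from a finitely supported prior on admissible targets, and let $\mu$ be the law of $h$.*

*(a) A random $x\sim P$ lies in $B$ and is dropped with probability at most $3\varepsilon$.*

*(b) The cells of two independent elements with independently drawn anchors satisfy $\mathbb E\,P(K_i\cap K_i')\le\varepsilon^{-6}a^2$. Absent cells count as empty.*

*(c) Condition on all drawn elements and anchors, but not on the target or the labels. A covered element fails to be accepted with probability at most $C\varepsilon$. It is accepted and lies in $D_h$ with probability at most $C\varepsilon^3a$.*

*Proof:* (a) Markov's inequality gives $P(B\setminus Y)\le\varepsilon$. Lemma 2 with $\theta=\varepsilon\xi^k$ gives $I<\varepsilon\xi^k$. If $k$ anchors are drawn, they form a spread tuple, and each was drawn from a family of mass more than $\xi a$. This event therefore has probability at most $I/\xi^k\le\varepsilon$.

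It remains to treat small cells. By (2), the sets near to $G$ have $\mu$-mass at most $a/\beta$. Split $G$ according to the value of $f$. Two points of the same part are separated by $D_h$ exactly when $h$ labels them differently. Apply the packing bound to the dual class, under $\mu$ conditioned on the sets near to $G$, with radius $\beta\xi/2$. It shows that $G$ has at most $N=C(\beta\xi)^{-v^*}$ cells.

The joint law of the element and its $i$-th anchor satisfies

$$\Pr(x,\ G_i=G)\le P(x)\,\mathbf 1\{x\in G\}\,\frac{\mu(G)}{\xi a}. \tag{4}$$

So one of the cells of $x$ has mass below $\zeta a$ with probability at most

$$kN\zeta/\xi\le C\varepsilon^{A-3-(6k^2+2k+3)v^*}\le C\varepsilon^2\le\varepsilon.$$

(b) By (4), $\Pr(G_i=G)\le\mu(G)/\xi$. Since $K_i\subseteq G_i$, the expectation is at most $\xi^{-2}\sum_yP(y)\mu(G\ni y)^2\le\xi^{-2}a^2$.

(c) The witnesses are now fixed points of $Y$. Suppose that all but at most $\kappa t$ witnesses of a cell lie outside $D_h$. The expected number of labels agreeing with $f$ is then at least $(1-\kappa)(1-\nu)t\ge(1/2+\kappa)t$. So the vote fails with probability at most $\xi$. This follows from Hoeffding's inequality if $\nu>0$, and the probability is zero if $\nu=0$. In the same way, if all but at most $\kappa t$ witnesses lie inside $D_h$, the vote succeeds with probability at most $\xi$.

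By Markov's inequality, $D_h$ contains more than $\kappa t$ witnesses of a given cell with probability at most $a/\kappa$. Acceptance thus fails with probability at most $k(a/\kappa+\xi)\le C\varepsilon$.

The sets containing $x$ have mass at most $a$, and they are divided among the final $\mathcal V$ and the classes $\mathcal N_i$. We have $\mu(\mathcal V)\le\xi a$. For each $y\in K_i$, the sets of $\mathcal N_i$ that miss $y$ separate $x$ from $y$, so they have mass at most $\xi a$. Hence the sets of $\mathcal N_i$ that miss more than $\kappa t$ witnesses for $K_i$ have mass at most $\xi a/\kappa$. Every other set of $\mathcal N_i$ leads to acceptance with probability at most $\xi$. The total is at most $(2+k/\kappa)\xi a$. □

The machine has two uses. When labels are plentiful relative to $1/a$, it trims away a small region that holds most of the errors. When they are scarce, it finds a rare candidate that happens to have witnesses.

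**Lemma 4 (Trimming and Selecting)** *Given $P,f,B,\varepsilon,a$, there are randomized rules with the following guarantees for every admissible target.*

*(a) From $k\lceil\varepsilon^{-A-1}/a\rceil$ labels, the first rule computes a region $B'\subseteq B$ with*

$$\mathbb E\left[\frac{P(B\setminus B')}{\varepsilon}+\frac{P(D_h\cap B')}{\varepsilon^3a}\right]\le C.$$

*(b) Let $P(B)\ge1/2$, $a=1/(\varepsilon^2L)$ and $\min(n,L)\ge\varepsilon^{-5Akt}$. From at most $L/2$ labels and $n$ candidates, the second rule either passes or names a candidate in $B$, and*

$$\frac{\Pr(\text{it passes})}{\varepsilon}+\frac{\Pr(\text{it names a point of }D_h)}{\varepsilon/L}\le C.$$

*Proof:* In each part there are finitely many deterministic rules and the loss is bounded. By the minimax theorem, it suffices to attain the bound on average for each finitely supported prior on admissible targets.

(a) Let $\ell=\lceil\varepsilon^{-A-1}/a\rceil$, run the machine on every element, and let $B'$ be the accepted ones. Each cell of an undropped element receives on average at least $1/\varepsilon\ge2t$ points of its block. Such an element is therefore uncovered with probability at most $ke^{-1/(8\varepsilon)}\le\varepsilon$. Now apply Lemma 3(a) and (c).

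(b) Let $\ell=\lfloor L/(2k)\rfloor$, so that $a\ell\ge1$. Take the first covered candidate and name it if it is accepted. In all other cases, pass. By Lemma 3(c), we only need to bound the probability that no candidate is covered.

Split a block into $t$ parts of size at least $\ell/(2t)$. Each part hits a given cell of mass at least $\zeta a$ with probability at least $\varepsilon^A/(4t)\ge\varepsilon^{A+1}$. A candidate is therefore covered with probability

$$p\ge(1/2-3\varepsilon)\,\varepsilon^{(A+1)(k-1)t}\ge\varepsilon^{2Akt}.$$

Consider two cells $K,K'$, and apply negative association to $K\setminus K'$ and $K'\setminus K$. The probability that a block has at least $t$ points in each cell exceeds the product of the separate probabilities by at most $\ell P(K\cap K')$. The blocks are independent. So by Lemma 3(b), the coverage indicators of two candidates have covariance at most $k\ell\varepsilon^{-6}a^2\le\varepsilon^{-10}/L$. By Chebyshev's inequality, no candidate is covered with probability at most

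$$\frac1{np}+\frac{\varepsilon^{-10}}{Lp^2}\le2\varepsilon.\qquad\square$$

Repeated trimming followed by one selection turns a crude labeling into a very reliable answer.

**Proposition 1 (Selection from a Crude Labeling)** *Let $1\le w<\infty$ and $n_0\le n\le L$. Given $P$ and $f$, there is a rule using $L$ labels and $n$ candidates such that*

$$\Pr(\hat x\in D_h)\le C\varepsilon/L$$

*for every target with $P(D_h)\le L^{-1/3}$. Here $\varepsilon=(n/2)^{-\gamma}$ if $\nu=0$, and $\varepsilon=e^{-c\sqrt{\ln n}}$ if $\nu>0$.*

*Proof:* *Trimming.* Put $u_j=2^{-j}L^{2/3}$ and $\alpha=1/(8A)$. Let $J$ be the first index with $u_J\le u_*$, for a large constant $u_*$. We construct regions $X=B_0\supseteq\dots\supseteq B_J$.

In round $j<J$, use Lemma 4(a) on $B_j$ with $\varepsilon_j=u_j^{-2\alpha}$ and $a_j=u_j/(\varepsilon_jL)$. The condition $a_j\le\varepsilon_j^A$ holds because $u_j/L\le u_j^{-1/2}\le\varepsilon_j^{A+1}$. Admissibility means $P(D_h\cap B_j)\le u_j/L$. In that case, Markov's inequality shows that one run achieves both

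$$P(B_j\setminus B')\le2C\varepsilon_j\qquad\text{and}\qquad P(D_h\cap B')\le2C\varepsilon_j^2u_j/L\le u_{j+1}/L$$

with probability at least $1/2$. Make $\lceil u_j^\alpha\rceil$ runs on fresh labels. Discard those that violate the first inequality, which can be checked because $P$ is known. Let $B_{j+1}$ be the intersection of $B_j$ with the remaining regions.

Round $j$ uses $\lceil u_j^\alpha\rceil\,k\lceil Lu_j^{-3/4}\rceil\le4kLu_j^{-1/2}$ labels and removes mass at most $Cu_j^{-\alpha}$. Both bounds form geometric series. For large $u_*$, all rounds together use at most $L/2$ labels, and

$$P(X\setminus B_{j+1})\le u_j^{-\alpha/2}\le1/2\qquad(j<J).$$

Round $i$ is the first to miss its goal $P(D_h\cap B_{i+1})\le u_{i+1}/L$ with probability at most $2^{-u_i^\alpha}$. The regions are nested, so for all $j\le J$ and $u\ge u_j$,

$$\Pr\big(P(D_h\cap B_j)>u/L\big)\le\sum_{i:\,u_i>u}2^{-u_i^\alpha}\le C\,2^{-u^\alpha}. \tag{5}$$

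In particular, $P(D_h\cap B_j)$ has $L^2$ norm at most $Cu_j/L$.

*A default answer.* Reserve $n_1=\lceil4/\alpha\rceil+1$ candidates. Let the default be one of them that lies in the most regions $B_j$. Given the regions, it lies in $D_h$ with probability

$$\Phi\le n_1P(D_h\cap B_J)+n_1\sum_{j<J}P(D_h\cap B_j)\,P(X\setminus B_{j+1})^{n_1-1}.$$

The last factor is at most $u_j^{-2}$. Hence $\|\Phi\|_2\le C/L$.

*Selecting.* Apply Lemma 4(b) on $B_J$, with the remaining labels and the other $n-n_1\ge n/2$ candidates. Its size condition holds: for $\nu=0$ because $\gamma=1/(5Ak)$, and for $\nu>0$ by taking $c$ small. If the rule passes, name the default.

Condition on the regions. If $P(D_h\cap B_J)\le1/(\varepsilon L)$, the target is admissible. Passing is independent of the reserved candidates, so the error is at most $C\varepsilon/L+C\varepsilon\Phi$. Otherwise the error is at most $nP(D_h\cap B_J)+\Phi$. By (5) and Cauchy–Schwarz, this second case contributes at most $Cn\,2^{-\varepsilon^{-\alpha}/2}/L$. This is at most $C\varepsilon/L$, since $\ln n\le C\ln^2(1/\varepsilon)$. □

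*Proof of Theorem 1:* Note that $R^\nu\ge R^0$.

*Lower bounds from webs.* Suppose $(k,\eta)$-webs exist for every $\eta$. In Lemma 1 take $L=\lfloor\tau/\rho\rfloor$ and let $\eta\to0$. Then $L\to\infty$, and

$$\limsup_LL\,R^0(L,n)\ge\frac{\tau z}k\Big(1-n\Pr\big(\mathrm{Bin}(k,e^{-\tau})<z\big)\Big). \tag{6}$$

With $z=1$ and $\tau=(2n)^{-1/k}$, the right side is at least $n^{-1/k}/(4k)$. This proves the last claim of (ii). If $w=\infty$, let $k\to\infty$ with $z/k$ tending to any limit below $e^{-\tau}$, and then let $\tau\to1$. This proves (iii).

*Part (i).* Suppose $s<\infty$. For $g\in\mathcal H$, let $\Omega(g,r)$ be the union of the sets $\{g'\ne g\}$, $g'\in\mathcal H$, of mass at most $r$. In a minimal subfamily with the same union, each set has a private point, and these points form a star. Thus $P(\Omega(g,r))\le sr$, as in [8].

Let $f\in\mathcal H$ minimize the empirical error. Consider the hypotheses $g$ with $r/2<P(g\ne h)\le r$, if there are any. They agree with $h$ outside $\Omega(h,r)$. Conditionally on that region, their error rates exceed that of $h$ by at least $(1-2\nu)/(2s)$. The region receives at least $Lr/4$ labels, except with probability $e^{-Lr/16}$. By the VC inequality, $f$ is one of these hypotheses with probability at most $Ce^{-cLr}$. Summing over dyadic $r$ gives $\Pr(P(f\ne h)>u/L)\le Ce^{-cu}$ for $u\ge1$.

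Name a candidate that enters $\Omega(f,r)$ last, or never, as $r$ grows, and answer with the label of $f$. An error forces all candidates into $\Omega(f,P(f\ne h))$. The risk is therefore at most $\mathbb E(sP(f\ne h))^n=O(L^{-n})$. With $n=2$, comparison with (6) shows that $w=0$. Conversely, $s=\infty$ implies $w\ge1$, because stars are webs.

For the lower bound, among three hypotheses there are two that agree at some $x_0$ and differ at some $x_1$. Give $x_1$ mass $1/(L+1)$ and $x_0$ the rest. With probability at least $e^{-1}(L+1)^{-n}$, all labeled points are $x_0$ and all candidates are $x_1$. The learner can then only guess.

*Upper bounds in (ii).* Let $f$ minimize the empirical error on half of the labels. Its excess error rate is at least $(1-2\nu)P(D_h)$. By the VC inequality, $P(D_h)\le L^{-1/3}/10$ except with probability $C/L^2$. Apply Proposition 1 with the other $\lceil L/2\rceil$ labels and $\lceil n/2\rceil$ candidates.

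*Lower bounds in (ii).* By (i), $s=\infty$. Let $P$ be uniform on a star with $M\ge L+2$ points. Draw the target uniformly from $h_1,\dots,h_M$, with constant flip probability $\nu$. If $x_i$ is sampled $N_i$ times, the likelihood of the data under $h_i$ is at least $\nu^{N_i}$ times that under $h_0$, where $0^0=1$.

Naming $x_i$ with the label of $h_0$ is wrong under $h_i$. Naming it with the other label is wrong under $h_j$ for some unsampled $x_j\ne x_i$. For an integer $m\ge1$, some candidate is sampled at least $m$ times with probability at most $n(L/M)^m$. Hence

$$R^\nu(L,n)\ge\nu^{m-1}\big(1-n(L/M)^m\big)/M.$$

For $\nu=0$, take $m=1$ and $M=3nL$. For $\nu>0$, take $m=\lceil\sqrt{\ln(2n)}\rceil$ and $M=\lceil e^mL\rceil$. □

In topranking, the named element should be a relevant one. The upper bounds extend to this requirement.

**Corollary 1 (Naming a Relevant Element)** *Let $1\le w<\infty$ and $n_0\le n\le L$, and consider the targets with $P(h=+1)\ge1/2$. Some learner has $\Pr(h(\hat x)=-1)$ at most the upper bound of Theorem 1(ii), with other constants, plus $Ce^{-cn}$.*

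*Proof:* Take $f$ as in the proof of (ii), and assume $P(D_h)\le L^{-1/3}/10$. Then $P(f=+1)\ge2/5$. Except with probability $Ce^{-cn}$, at least $\lfloor n/8\rfloor$ candidates and $\lfloor L/8\rfloor$ unused labeled points lie in $\{f=+1\}$. Apply Proposition 1 to that many of each, with $P$ conditioned on this set. □

An exponential term is unavoidable here, since all candidates may be irrelevant.

## 4. ILLUSTRATION

We now determine the type of the linear classifiers.

**Theorem 2 (Halfspaces)** *For affine halfspaces in $\mathbb R^d$, the web number is $0$ if $d=1$, is $1$ if $d\in\{2,3\}$, and is infinite if $d\ge4$. For $d\ge4$ and every fixed $n$,*

$$\frac d{60}\le\liminf_LL\,R^0(L,n)\le\limsup_LL\,R^0(L,n)\le d+1.$$

*Proof:* *Low dimensions.* For $d=1$ the star number is finite. For $d\ge2$, points on a circle form arbitrarily large stars.

Let $d\le3$, and take a $(k,\eta)$-web with $k\ge2$. On each of the two parts where $f$ is constant, the sets $D_i$ are traces of halfspaces. By the Clarkson–Shor bound [21], $M$ halfspaces in $\mathbb R^3$ produce $O(Mk^2)$ membership patterns among the points that lie in at most $k$ of them. Each pattern in the web lies within some $D_i\cap D_j$, so it has mass at most $\eta k/M$. Thus $1\le O(k^3\eta)$, which fails for small $\eta$. Hence $w=1$ for $d=2,3$.

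*Dimension four.* Fix integers $k,b\ge2$. For each $i=0,\dots,k-1$, tile a square grid of side $b^{k-1}$ by boxes of shape $b^i\times b^{k-1-i}$. Place $N$ copies of this grid side by side in $\mathbb Z^2$, and let $Q$ be uniform. Every point lies in $k$ boxes. Every box has mass $\rho=1/(Nb^{k-1})$, and two boxes share mass at most $\rho/b$.

Map the point $(i,j)$ to $\varphi=(5^i,5^{-i},5^j,5^{-j})$. The box $[i_1,i_2]\times[j_1,j_2]$ consists of the grid points where

$$g=5^{i-i_2}+5^{i_1-i}+5^{j-j_2}+5^{j_1-j}-9/2$$

is negative, and $g$ is affine in $\varphi$. With $f\equiv+1$ we obtain $(k,1/b)$-webs, so $w=\infty$ for $d\ge4$.

For each $L$, take $N=\lceil L/(\tau b^{k-1})\rceil$, so that $L\rho\le\tau$ and $L\rho\to\tau$. In Lemma 1 let $L\to\infty$, then $b\to\infty$, and then take the limits used for Theorem 1(iii). This gives $\liminf_LL\,R^0(L,n)\ge1/e$, which settles the lower bound for $d=4,5$.

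*Higher dimensions.* Let $r=\lfloor d/6\rfloor\ge1$. A *collection* is a set of at most $r$ boxes lying in distinct copies. Let $u\in\{1,\dots,N\}$ denote the copy of a point. Take a collection with boxes in copies $u_1,\dots,u_m$ and affine functions $g_1,\dots,g_m$. Let $l_1,\dots,l_m$ be the Lagrange polynomials for these nodes. For large $\Lambda$, the function

$$\sum_{j=1}^ml_j(u)\,g_j(\varphi)+\Lambda\prod_{j=1}^m(u-u_j)^2$$

is negative on the union of the boxes and positive on all other grid points. It is affine in the $6r$ features $u^i\varphi$ for $0\le i<r$ and $u^i$ for $1\le i\le2r$. So every collection defines a halfspace in $\mathbb R^d$.

Let $M=k/\rho$ be the number of boxes and $\lambda=r/M$. Give a collection $\mathcal C$ prior probability $\pi(\mathcal C)\propto\lambda^{|\mathcal C|}$. A collection of size $r-1$ has at most $M$ extensions, and a collection of size $r$ extends $r$ smaller ones. Hence $\pi(|\mathcal C|=r)\le\pi(|\mathcal C|=r-1)$, and so $\pi(|\mathcal C|<r)\ge1/2$.

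Fix all drawn points and the learner's randomness. Consider a collection $\mathcal C$ of size less than $r$ whose copies contain no candidate. Let $(\hat x,\hat y)$ be the answer to its labels. There are two cases.

- If $\hat y=-1$, the learner errs on $\mathcal C$. For large $L$ we have $\lambda k\le1$, so this error has weight at least $\lambda Z(\hat x)\pi(\mathcal C)$.
- If $\hat y=+1$, the learner errs on $\mathcal C\cup\{D\}$ for each of the $Z(\hat x)$ boxes $D\ni\hat x$ that miss the sample. These errors have total weight $\lambda Z(\hat x)\pi(\mathcal C)$.

No error is counted twice. The label $\hat y$ distinguishes the two cases, and in the second case $\mathcal C$ is recovered by deleting the box that contains $\hat x$. By (1),

$$R^0(L,n)\ge\frac{r\rho z}k\left(\frac12-\frac{nr}N-n\omega\right).$$

The same limits give $\liminf_LL\,R^0(L,n)\ge r/(2e)\ge d/60$. The upper bound is [3], since the VC dimension is $d+1$. □

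In these hard instances, almost all elements are relevant. The lower bound thus also applies to the task of Corollary 1. A second example shows that the gap in Theorem 1 cannot be widened.

**Proposition 2 (Sharpness of $1/e$)** *Let $X$ be the disjoint union of the planes $\mathbb F_p^2$ over all primes $p$. Let $\mathcal H$ consist of the functions that are $+1$ exactly on one line. Then $w=\infty$ and $\lim_n\limsup_LL\,R^0(L,n)=1/e$.*

*Proof:* Two lines share at most one point, so $v\le2$. Any $k$ parallel classes in $\mathbb F_p^2$ form a $(k,1/p)$-web. Thus $w=\infty$, and Theorem 1(iii) gives the lower bound.

Fix $\delta\in(0,1)$ and let $L'=\lfloor(1-\delta)L\rfloor$. If the first $L'$ labels are negative, declare the first candidate negative. For a line of mass $\sigma$, this case contributes an error of $\sigma(1-\sigma)^{L'}\le1/(eL')$.

Otherwise a point $y$ of the line is known. The lines through $y$ are disjoint apart from $y$, so the problem reduces to that for the class of singletons on a countable set. This class is realized by halfplanes on a circle, and has web number $1$. By Theorem 1(ii), the remaining labels give error at most $Cn^{-\gamma}/(\delta L)$. Let $L\to\infty$, then $n\to\infty$, and then $\delta\to0$. □

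## 5. DISCUSSION

This paper compared selecting one element with labeling a whole set. For a class of finite VC dimension, the freedom to select gives an unbounded gain in the noiseless minimax risk, uniformly over large sample sizes, exactly when the web number is finite. In this sense Vapnik's conjecture holds for linear classifiers in dimension at most three and fails from dimension four on. The main step is Lemma 2, which shows that a class without webs allows most elements to be checked against a bounded number of cells.

The results have limits. They assume that the target lies in the class and that the unlabeled set is known. The rules come from the minimax theorem and are not claimed to be efficient. The negative results fix $n$ as $L$ grows, and for a general class Theorem 1(iii) is proved only along a sequence of sample sizes. Finally, for noiseless classes of the second type, the exponent of $n$ is only located between $\gamma$ and $1/w$. Its exact value remains open.
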